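# A Short Convergence Proof for a Three-Term Hestenes–Stiefel Method with Nonnegative Parameter and Sufficient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baluch, Salleh, and Alhawarat state that their three-term Hestenes–Stiefel method with Wolfe steps satisfies $\liminf\|g_k\|=0$ whenever the initial level set is bounded and the gradient is Lipschitz continuous. Their argument uses both sufficient descent and nonnegativity of the conjugate gradient parameter, although their algorithm guarantees only the first. We prove the theorem under these two properties, in a few lines, by showing that a single scalar quantity would have to decrease and also tend to $+\infty$. A restart rule secures both properties. Neither can be omitted: smooth examples in the plane show that the theorem is false as printed, and remains false if only the conjugate gradient parameter is truncated at zero. For uniformly convex functions we prove the original statement unchanged.

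## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them suitable for large problems of the form

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$

Here $f$ is continuously differentiable, with gradient $g$. The iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k\ge0, \tag{2}$$

and we write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. For fixed $0<\rho<\sigma<1$, the step size may be any $\alpha_k>0$ that meets the Wolfe conditions

$$f_{k+1}\le f_k+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{3}$$

Baluch et al. [1] modified the three-term Hestenes–Stiefel (HS) direction of Zhang et al. [2]. Their main result [1, Theorem 6] asserts that $\liminf\|g_k\|=0$ without convexity.

Their proof defers one part to Sun and Liu [3] and follows the scheme of Gilbert and Nocedal [4]. That scheme starts from Zoutendijk's condition, shows that the changes in $d_k/\|d_k\|$ are square summable, and then counts long steps in blocks of iterations. The shortest complete version known to us is that of Hager and Zhang [5]. They bound the path length on each block, estimate products over blocks by the arithmetic–geometric mean inequality, and solve a recurrence for $\|d_k\|^2$.

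We keep two ingredients from [4, 5]: the normalized directions, and the bound $|\beta_k|\le C\|s_{k-1}\|$ on the CG parameter. The rest is replaced by one observation. If the gradients stay away from zero, then

$$\log\|d_k\|-2C\,\frac{d_k^Tx_k}{\|d_k\|}$$

is eventually decreasing, and yet it tends to $+\infty$. The proof compares only consecutive iterations. It needs no blocks, products, or infinite series, and it does not invoke Zoutendijk's condition.

Like the argument in [1], ours uses sufficient descent together with $\beta_k\ge0$. The algorithm printed in [1] does not ensure the second property, and **[1, Theorem 6] is false as literally stated**. We therefore prove it with these two properties made explicit, and show that it fails if either is removed.

Section 2 gives the formulas and the corrected algorithm. Section 3.1 contains the convergence proofs, Section 3.2 the counterexamples, and Section 4 the conclusion.

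## 2. Motivation and Formulas

All directions in this paper have the form

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1}\quad(k\ge1). \tag{4}$$

The parameters of [1] are

$$\beta_k^{BZA}=\frac{g_k^Ty_{k-1}}{D_k},\qquad \theta_k^{BZA}=\frac{g_k^Td_{k-1}}{D_k},\qquad D_k=d_{k-1}^Ty_{k-1}+\mu|g_k^Td_{k-1}|, \tag{5}$$

where $\mu>1$. Two choices must be distinguished.

* **Algorithm A**, as printed in [1], takes $\beta_k=\beta_k^{BZA}$ and $\theta_k=\theta_k^{BZA}$.
* **Algorithm A⁺** takes $\beta_k=\max\{\beta_k^{BZA},0\}$ and $\theta_k=\theta_k^{BZA}$. These are the parameters that appear in the nonconvex proof of [1].

By (4),

$$g_k^Td_k=-\|g_k\|^2+\beta_k\,g_k^Td_{k-1}-\theta_k\,g_k^Ty_{k-1}. \tag{6}$$

For Algorithm A the last two terms cancel, but $\beta_k$ may be negative. For Algorithm A⁺ we have $\beta_k\ge0$, but the cancellation may be lost. The proof of [1, Lemma 5] uses the cancellation and the sign at once.

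To have both, it is enough to discard $\theta_k$ whenever $\beta_k$ is discarded. This device is not new: truncation has the same effect in the three-term family of Narushima et al. [6].

**Algorithm B.**

*Step 0.* Fix $x_0$, $\mu>1$, and $0<\rho<\sigma<1$. Put $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* If $k=0$ or $g_k^Ty_{k-1}<0$, put $d_k=-g_k$, so that $\beta_k=\theta_k=0$. Otherwise use (4) with the parameters (5).

*Step 3.* Take a step (2) satisfying (3), increase $k$ by one, and return to Step 1.

## 3. Results and Discussion

We consider infinite runs, with $g_k\ne0$ for all $k$. If a positive stopping tolerance is used, the conclusion $\liminf\|g_k\|=0$ means finite termination.

### 3.1. Global Convergence Properties

**Assumptions** (as in [1]).

(A1) The set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded.

(A2) The gradient is Lipschitz continuous, with constant $L$, on an open convex set containing $\mathcal L$.

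Call a run of (2)–(4) *admissible* if $|\beta_k|\le|\beta_k^{BZA}|$, $|\theta_k|\le|\theta_k^{BZA}|$, and the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2\qquad(k\ge0) \tag{7}$$

holds for some $c>0$.

Under (A1), Wolfe steps exist along every descent direction, and they give $D_{k+1}\ge d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|>0$. By (6) and induction, Algorithms A and B are therefore well defined, and all their runs are admissible with $c=1$. A run of Algorithm A⁺ is admissible whenever it satisfies (7).

In an admissible run $f_k$ decreases, so the iterates stay in the compact set $\mathcal L$. Hence $f_k-f_{k+1}\to0$, and $\|g_k\|\le\gamma$ for some constant $\gamma$.

**Lemma 1.** *Assume (A1) and (A2). If an admissible run has $\|g_k\|\ge\epsilon>0$ for all $k$, then there is a constant $C>0$ such that*

$$\|d_k-\beta_kd_{k-1}\|\le3\gamma,\qquad |\beta_k|\le C\|s_{k-1}\|,\qquad \|d_k\|\to\infty. \tag{8}$$

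*Proof.* By (3) and (7), $d_k^Ty_k\ge\kappa:=(1-\sigma)c\epsilon^2$. Thus (5) gives $|\theta_k|\le1$ and $|\beta_k|\le\gamma\|y_{k-1}\|/\kappa$. The first two claims follow, with $C=\gamma L/\kappa$.

Next, $\rho c\epsilon^2\alpha_k\le f_k-f_{k+1}$, so $\alpha_k\to0$. The third claim follows from $\kappa\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$. □

We first treat the convex case, [1, Theorem 4], where the sign of $\beta_k$ plays no role. The nonconvex proof does not depend on it.

**Definition 2.** The function $f$ is *uniformly convex* if, for some $m>0$ and all $x,x'$,

$$f(x')\ge f(x)+g(x)^T(x'-x)+\tfrac m2\|x'-x\|^2. \tag{9}$$

The Hessian bound $\nabla^2f\succeq mI$ used in [1] implies (9).

**Theorem 3.** *Assume (A1) and (A2), and let $f$ be uniformly convex. Then $\|g_k\|\to0$ in every admissible run, and in particular in every run of Algorithm A.*

*Proof.* By (9) and (3), $\frac m2\|s_k\|^2\le-g_k^Ts_k\le(f_k-f_{k+1})/\rho\to0$. If $\inf\|g_k\|>0$, then (8) gives $\|d_k\|\le3\gamma+\frac12\|d_{k-1}\|$ for large $k$, which is incompatible with $\|d_k\|\to\infty$. So $\inf\|g_k\|=0$.

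For $j\ge k$, the inequality $f_j\le f_k$ and (9) give $\|x_j-x_k\|\le2\|g_k\|/m$. Hence $\|g_j\|\le(1+2L/m)\|g_k\|$, and the whole sequence tends to zero. □

We now come to the main theorem.

**Theorem 4.** *Assume (A1) and (A2). Every admissible run with $\beta_k\ge0$ for all large $k$ satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{10}$$

*In particular, (10) holds for every run of Algorithm B, for every run of Algorithm A in which $\beta_k^{BZA}$ is eventually nonnegative, and for every run of Algorithm A⁺ that satisfies (7).*

*Proof.* Otherwise $\inf\|g_k\|>0$, and (8) holds. Put

$$u_k=\frac{d_k}{\|d_k\|},\qquad \delta_k=\beta_k\frac{\|d_{k-1}\|}{\|d_k\|},\qquad w_k=u_k^Tx_k.$$

By (8), $\|u_k-\delta_ku_{k-1}\|\le3\gamma/\|d_k\|\to0$. The $u_k$ are unit vectors and $\delta_k\ge0$ for large $k$, so $\delta_k\to1$ and $u_k-u_{k-1}\to0$. Since $(x_k)$ is bounded,

$$\|s_{k-1}\|=u_{k-1}^T(x_k-x_{k-1})=w_k-w_{k-1}+o(1).$$

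For large $k$ we have $\|d_k\|/\|d_{k-1}\|=\beta_k/\delta_k\le2C\|s_{k-1}\|$. The inequality $\log t\le t-1$ then gives

$$\log\|d_k\|-\log\|d_{k-1}\|\le2C(w_k-w_{k-1})-1+o(1). \tag{11}$$

Thus $\log\|d_k\|-2Cw_k$ is eventually decreasing. This is impossible, because $\|d_k\|\to\infty$ and $(w_k)$ is bounded. □

**Remark 5.** The same proof gives Theorem 4 without (A2). The gradient is bounded and uniformly continuous on $\mathcal L$, so for each $\tau>0$ there is an $L_\tau$ with $\|y_k\|\le\tau+L_\tau\|s_k\|$. In Lemma 1 we then have

$$\kappa\le\tau\|d_k\|+L_\tau\alpha_k\|d_k\|^2,\qquad\alpha_k\to0.$$

Hence $\liminf\|d_k\|\ge\kappa/\tau$ for every $\tau$, that is, $\|d_k\|\to\infty$. The choice $\tau=\kappa/(4\gamma)$ gives $|\beta_k|\le\frac14+C\|s_{k-1}\|$ with $C=\gamma L_\tau/\kappa$. The only change in (11) is that $-1$ becomes $-\frac12$.

### 3.2. Counterexamples and Discussion

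This subsection shows that the correction to [1, Theorem 6] is necessary. Nothing in Section 3.1 relies on it.

We follow Powell [7] and Dai [8] in prescribing an orbit that flattens onto a line and fitting a function to it afterwards. Their examples already show that the HS method can fail, and our first example is a variant of theirs. Dai's example requires a small $\rho$, and its objective is unbounded below. Diao [9] allows all Wolfe constants, but with unbounded level sets. Mascarenhas [10] obtained bounded level sets for the BFGS method by an extension argument. The next lemma provides (A1) and all Wolfe constants together.

**Lemma 6.** *Let $0<\lambda<1$. Suppose that vectors $g_k$ and $d_k=(\xi_k,\eta_k)$ in $\mathbb R^2$, $k\ge0$, satisfy:*

1. *$g_k^Td_k<0\le g_{k+1}^Td_k$;*
2. *$g_k=(0,h_k)+O(\lambda^k)$, where $h_{k+4}=h_k$;*
3. *the signs of $\xi_0,\xi_1,\dots$ repeat the pattern $+,+,-,-$, and $\eta_k/\xi_k=O(\lambda^k)$.*

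*Then there are a function $f\in C^\infty(\mathbb R^2)$ with bounded level sets, a point $x_0$, and steps $\alpha_k>0$ such that the points (2) satisfy $\nabla f(x_k)=g_k$, and (3) holds for all $0<\rho<\sigma<1$.*

*Proof.* Let $A_0,A_1,\dots$ repeat the values $0,1,3,2$, and put $a_k=A_k+1/(k+2)$. Then $a_{k+1}-a_k$ is bounded and has the sign of $\xi_k$. Also,

$$|a_j-a_k|>(k+3)^{-2}\qquad(j\ne k). \tag{12}$$

Define

$$\alpha_k=\frac{a_{k+1}-a_k}{\xi_k},\qquad z_k=-\sum_{j\ge k}\alpha_j\eta_j,\qquad v_k=-\sum_{j\ge k}\alpha_jg_j^Td_j.$$

By conditions 2 and 3, both series converge, and $z_k$ and $v_k$ are $O(\lambda^k)$. The points $x_k=(a_k,z_k)$ satisfy (2), and $v_{k+1}=v_k+\alpha_kg_k^Td_k$. By condition 1, (3) will hold as soon as $f(x_k)=v_k$ and $\nabla f(x_k)=g_k$.

Choose a smooth $P$ that vanishes on $[-1,4]$ and has $P(a)\to\infty$ as $|a|\to\infty$. Choose a bounded smooth $Q$ that equals $h_k$ near $[A_k,A_k+\frac12]$ for $k=0,1,2,3$. The function

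$$F(a,z)=P(a)+zQ(a)+z^2$$

tends to $+\infty$ at infinity. It has $F(x_k)=O(\lambda^k)$ and $\nabla F(x_k)=(0,h_k+2z_k)$. Therefore the affine function

$$\ell_k(x)=v_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)$$

has coefficients of size $O(\lambda^k)$. Take a smooth $\varphi$ that equals $1$ near the origin and is supported in the unit disc, and set

$$f(x)=F(x)+\sum_{k\ge0}\varphi\big((k+3)^2(x-x_k)\big)\,\ell_k(x).$$

For each $p\ge0$, the derivatives of order $p$ of the $k$th term are uniformly $O((k+3)^{2p}\lambda^k)$. So the sum is bounded and smooth, and may be differentiated term by term. In particular, $f$ has bounded level sets. By (12), the $k$th term vanishes near every $x_j$ with $j\ne k$. Hence $f(x_k)=v_k$ and $\nabla f(x_k)=g_k$. □

Such an $f$ satisfies (A1). It also satisfies (A2), since its gradient is Lipschitz continuous on every ball.

**Theorem 7.** *Let $\mu>1$ and $0<\rho<\sigma<1$. For each of Algorithms A and A⁺, there are a function $f\in C^\infty(\mathbb R^2)$ and a starting point satisfying (A1) and (A2), and a choice of Wolfe steps, such that every $d_k$ is a descent direction and $\|g_k\|\ge1$ for all $k\ge1$.*

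*Proof.* The directions are determined by the gradients. It therefore suffices to prescribe $(g_k)$ and check the conditions of Lemma 6.

*Part 1: Algorithm A.* Let $q=2/3$ and, for $j\ge0$,

$$g_0=\left(-\tfrac14,\tfrac38\right),\qquad g_{2j+1}=(-1)^j(3q^j,2),\qquad g_{2j+2}=(-1)^j(2q^j,1).$$

Condition 2 holds with $\lambda=\sqrt q$. Direct calculation gives

$$g_1^Tg_0=0,\qquad g_2=\tfrac8{13}y_0,\qquad g_{2j+3}=2y_{2j+1},\qquad g_{2j+4}=\tfrac13y_{2j+2}.$$

So $g_{k+1}$ is parallel to $y_{k-1}$ for every $k\ge1$.

We claim that $g_k^Td_k=-\|g_k\|^2$ and $g_{k+1}^Td_k=0$ for all $k$. This is clear for $k=0$. If it holds for $k-1$, then $D_k=d_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2>0$ and $\theta_k=0$. Now (6) gives the first equality. Also, (4) and (5) give $d_k^Ty_{k-1}=0$, which implies the second. This proves condition 1.

For $k\ge1$, write $g_k=h_k(t_k,1)$, so that $t_{2j+1}=\frac32q^j$ and $t_{2j+2}=2q^j$. Orthogonality to $g_{k+1}$ gives $d_k=\xi_k(1,-t_{k+1})$. Since $g_k^Td_k<0$, the number $\xi_k$ has the sign of $h_k(t_{k+1}-t_k)$. This sign is $(-1)^j$ for $k=2j+1$ and $(-1)^{j+1}$ for $k=2j+2$. As $\xi_0=\frac14$, condition 3 holds.

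*Part 2: Algorithm A⁺.* Let $H=2\mu+4$, $r=3/(H-1)<1$, and $e_j=(-r)^j$. For $j\ge0$, prescribe

$$g_0=\Big(-\frac H{H-1},0\Big),\qquad g_{2j+1}=(0,H),\qquad g_{2j+2}=(-e_{j+1},1).$$

We claim that

$$d_{2j}=\Big(\frac{He_j}{H-1},0\Big),\qquad d_{2j+1}=\Big(\frac{H(H-1)}{e_j},-H\Big). \tag{13}$$

The formula for $d_0$ is correct. Suppose that the formula for $d_{2j}$ holds.

At $k=2j+1$ we have $g_k^Td_{k-1}=0$, so $\theta_k=0$. Formula (5) gives $\beta_k=(H-1)^2/e_j^2$, both for $j=0$ and for $j\ge1$. This yields the stated $d_{2j+1}$.

At $k=2j+2$ we have

$$g_k^Td_{k-1}=rH(H-1)-H=2H,\qquad D_k=H^2+2H(1+\mu)=2H(H-1),$$

and $g_k^Ty_{k-1}=e_{j+1}^2+1-H<0$. Thus $\beta_k=0$ and $\theta_k=1/(H-1)$, which yields the stated $d_{2j+2}$ and proves (13).

By (13), $g_k^Td_k<0$ and $g_{k+1}^Td_k\in\{0,2H\}$, so condition 1 holds. Conditions 2 and 3 hold with $\lambda=\sqrt r$. □

The first run has sufficient descent, and the second has $\beta_k\ge0$ throughout. Hence neither hypothesis can be deleted from Theorem 4, and (7) cannot be weakened to $g_k^Td_k<0$. Both runs use steps permitted by the algorithm in [1], and neither triggers its stopping test $\|g_k\|\le10^{-6}$. We make no claim about the steps that a particular line search code would select.

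## 4. Conclusion

With Wolfe steps and a bounded level set, the three-term HS iteration satisfies $\liminf\|g_k\|=0$ provided that it has sufficient descent and an eventually nonnegative parameter. The proof reduces to the elementary estimates (8) and the one-step inequality (11). Algorithm B always has both properties. Algorithms A and A⁺ each guarantee only one, and each can fail on a smooth nonconvex function. The uniformly convex theorem of [1] holds as stated.
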